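# A logarithmic limit on dimension-free acceleration of Bregman proximal point methods for unbalanced optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman proximal point method for KL-unbalanced optimal transport (UOT) has error $O(\beta D/N)$ after $N$ steps. Here $\beta$ is the proximal parameter and $D$ is the KL divergence of a solution from the initial plan. We determine how far this dimension-free bound can be improved. We consider methods that form each proximal center by one entrywise rule, whose Lipschitz constant in the logarithms of the earlier scaling vectors is polynomial in $N$. Subproblems may be solved exactly, and parameters may be chosen adaptively. For marginal penalty $\lambda\ge\beta$, equal total masses, costs in $[0,\lambda]$ and $N\ge\max\{2,\lambda/\beta\}$, the best worst-case error is $\Theta(\beta D/(N\log N))$. The lower bound uses UOT instances of exponential size, and the upper bound comes from an explicit method with exact subproblems. We also study the accelerated method AIBPUOT of Chen, Wang, Liu and Cui with predetermined parameters, exact subproblems and unrestricted costs. It cannot asymptotically improve the bound $\beta D/N$ by more than the factor $1+\beta/(2\lambda)$, and faster schedules have unbounded worst-case error relative to $D$ and the initial gap.

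## 1 Introduction

Unbalanced optimal transport compares two positive measures while allowing mass to be created or destroyed. For positive vectors $a\in\mathbb R^n$, $b\in\mathbb R^m$ and a cost matrix $C\ge0$, we study

$$\min_{P\ge0}\ f(P)=\langle C,P\rangle+\lambda\,\mathrm{KL}(P\mathbf 1\mid a)+\lambda\,\mathrm{KL}(P^T\mathbf 1\mid b),\tag{1.1}$$

where $\mathrm{KL}(x\mid y)=\sum_i x_i\log(x_i/y_i)-x_i+y_i$.

Building on proximal methods for balanced transport [3, 4], Chen, Wang, Liu and Cui [1] solve (1.1) through the operator

$$\mathrm{Prox}(Y)=\arg\min_{P\ge0}\ f(P)+\beta\,\mathrm{KL}(P\mid Y),$$

which they approximate by the Scaling algorithm [2]. Their method IBPUOT starts from $P^0=\mathbf 1\mathbf 1^T$ and sets $P^{k+1}\approx\mathrm{Prox}(P^k)$. With exact steps it satisfies

$$f(P^N)-f^*\le\frac{\beta D}{N},\qquad D:=\mathrm{KL}(P^*\mid P^0),\tag{1.2}$$

for every minimizer $P^*$. This bound is *dimension-free*: the instance enters only through $D$.

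Their accelerated method AIBPUOT starts from $Z^0=P^0$ and iterates

$$Y^k=(1-\theta_k)P^k+\theta_kZ^k,\qquad P^{k+1}\approx\mathrm{Prox}(Y^k),\qquad Z^{k+1}=Z^k\odot\Big(\frac{P^{k+1}}{Y^k}\Big)^{s_k},\tag{1.3}$$

with $\theta_k\in[0,1)$ and $s_k=\tau^{-1}\theta_k^{1-\gamma}$. If the divergence has triangle scaling exponent $\gamma$ [5], the error is $O(N^{-\gamma})\,(f(P^0)-f^*+\sigma D)$ for a parameter $\sigma>0$, apart from inexactness terms. The KL divergence only has $\gamma=1$. In [1] the method is therefore run with $\gamma>1$ and a heuristic that doubles $\tau$, and it is faster in experiments. This leaves a question: can the special form of (1.1) justify a dimension-free rate better than (1.2)?

Known lower bounds do not answer it. Dragomir, Taylor, d'Aspremont and Bolte [6] rule out acceleration under relative smoothness for a specially constructed kernel. Aguirre and Ostrovskii [7] do so for the entropy kernel, with a logarithmic gap to the upper bound. Both results concern gradient oracles for objectives designed by an adversary. He [13] gives lower bounds for matrix scaling methods whose entries change by a bounded factor per step. Accelerated algorithms are known for related transport problems [8, 9], with guarantees of a different form.

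The closest result to ours comes from distributed computing. Kuhn, Moscibroda and Wattenhofer [10] (see also [11]) show that approximate matching in graphs of maximum degree $\Delta$ needs $\Omega(\log\Delta/\log\log\Delta)$ rounds of communication between neighbors. We use their idea of hiding useful edges behind small sets of vertices with rapidly growing degrees. Their theorem does not apply to (1.3), because one exact proximal step is the limit of infinitely many such rounds.

Our contributions are as follows. The class of methods is specified in Definition 2.1.

- **A lower bound that allows exact subproblems** (Theorem 3.4). Let $\beta\le\lambda$. On one UOT instance, every $N$-round method with Lipschitz constant $S$ has error $\Omega\big(\beta D/(N\log(2\lambda NS/\beta))\big)$. This covers (1.3) with any inner stopping rule and any adaptive parameters with polynomially bounded $s_k$. The instance has exponential size, so the theorem concerns dimension-free bounds only.

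- **A matching method** (Theorem 4.3). For equal masses, $0\le C\le\lambda$ and $N\ge\lambda/\beta\ge1$, an explicit method in the same class has error $O(\beta D/(N\log N))$ after $N\ge2$ exact steps. Thus (1.2) can be improved by a logarithmic factor and no more.

- **A sharper limit for AIBPUOT** (Theorem 5.1). With predetermined parameters, exact steps and unrestricted costs, (1.3) gains at most the asymptotic factor $1+\beta/(2\lambda)$. For $\beta\le\lambda$ and large $N$, the doubling heuristic admits no bound proportional to $f(P^0)-f^*+\beta D$.

These results do not contradict the conditional rate in [1]. They show that its conclusion for $\gamma>1$ cannot be recovered from the structure of UOT.

Section 2 defines the class of methods. Section 3 proves the lower bound, Section 4 gives the matching method, and Section 5 treats predetermined parameters.

## 2 Notation and preliminaries

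Powers, quotients, logarithms and minima of arrays are entrywise, and $|x|$ is the sum of the entries of a nonnegative array $x$. We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$. Put

$$\mu=\lambda/\beta,\qquad \kappa=\mu/(\mu+1),\qquad K=e^{-C/\beta}.$$

For a positive center $Y$ and $G=K\odot Y$, a *sweep* of the Scaling algorithm is

$$u\leftarrow\Big(\frac a{Gv}\Big)^{\kappa},\qquad v\leftarrow\Big(\frac b{G^Tu}\Big)^{\kappa}.\tag{2.1}$$

Each update is $\kappa$-Lipschitz in the sup norm of the logarithms, so the sweeps converge. At the limit, $\mathrm{Prox}(Y)=\mathrm{Diag}(u)\,G\,\mathrm{Diag}(v)$, and its marginals are $a\odot u^{-1/\mu}$ and $b\odot v^{-1/\mu}$.

**Definition 2.1 (proximal run).** An *$N$-round run with constant $S$* starts from $v^0=\mathbf 1$ and produces scaling vectors $(u^k,v^k)$, $1\le k\le N$. The *history* of entry $(i,j)$ after $k$ rounds is $h^k_{ij}=(\log u_i^t,\log v_j^t)_{1\le t\le k}$.

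For $k=0,\dots,N-1$, the run forms a center by

$$\log Y^k_{ij}=F_k(a_i,b_j,C_{ij};h^k_{ij}).$$

It then performs $L_k\in\{1,2,\dots,\infty\}$ sweeps (2.1), starting from $v^k$, to obtain $(u^{k+1},v^{k+1})$. Its output $P$ is given by $\log P_{ij}=F_N(a_i,b_j,C_{ij};h^N_{ij})$.

Each $F_k$ must be $S$-Lipschitz in the history for the sup norm. Otherwise $F_k$ and $L_k$ are arbitrary and may depend on the whole instance.

The definition imposes two restrictions: all entries use the same rule, and the rule is Lipschitz. It places no bound on the size of a step or on the inner work. It permits any line search or stopping test.

**Lemma 2.2.** *Run (1.3) for $N$ steps with any $\theta_k\in[0,1]$, any real $s_k$ and any numbers of warm-started sweeps. The result is a run with constant $S=2\sum_{k<N}\max\{1,|s_k|\}$.*

*Proof.* We have $\log(P^{k+1}/Y^k)_{ij}=\log u_i^{k+1}+\log v_j^{k+1}-C_{ij}/\beta$, which is 2-Lipschitz in the history. The map $(x,y)\mapsto\log((1-\theta)e^x+\theta e^y)$ is 1-Lipschitz. Hence step $k$ increases the larger of the Lipschitz constants of $\log P$ and $\log Z$ by at most $2\max\{1,|s_k|\}$. ∎

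IBPUOT is the case $\theta_k=0$. For fixed $\beta,\sigma,\tau,\gamma$, the exponents $s_k$ of AIBPUOT grow at most polynomially, by the choice of $\theta_k$ in [1] and Lemma 4.5 there. The doubling rule of [1] lowers $s_k$ whenever it exceeds 8.

We stack rows and columns by writing $\alpha=(a,b)$ and $\rho(P)=(P\mathbf 1,P^T\mathbf 1)$. For $w\in\mathbb R^{n+m}$, let $w^\oplus_{ij}=w_i+w_{n+j}$. A minimizer $P^*$ has positive marginals, since the derivative of $x\log x$ at zero is $-\infty$. Define

$$\rho^*=\rho(P^*),\qquad w^*=\log(\rho^*/\alpha),\qquad \Gamma=\nabla f(P^*)=C+\lambda(w^*)^\oplus.$$

Optimality gives $\Gamma\ge0$ and $\langle\Gamma,P^*\rangle=0$. Expanding $f$ at $P^*$ yields

$$f(P)-f^*=\langle\Gamma,P\rangle+\lambda\,\mathrm{KL}(\rho(P)\mid\rho^*).\tag{2.2}$$

**Lemma 2.3.** *If $|a|=|b|$ and $0\le C\le\lambda$, then $\|w^*\|_\infty\le1$.*

*Proof.* Write $w^*=(x,y)$. Every row of $\Gamma$ contains a zero, so $x_i=\max_j(-C_{ij}/\lambda-y_j)$. Thus $-1-\min y\le x_i\le-\min y$, and the same holds with $x$ and $y$ exchanged. In particular, the range of each vector has length at most 1.

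The number $c=\log(|P^*|/|a|)$ lies between the extreme entries of $x$, and also between those of $y$. Therefore $c-1\le x_i\le c+1$ and $-1-c\le x_i\le1-c$. Adding these gives $|x_i|\le1$. The argument for $y$ is the same. ∎

## 3 A lower bound for proximal methods for unbalanced optimal transport

Throughout this section $\beta\le\lambda$, so $\mu\ge1$. In Section 3.1 we hide an optimal plan behind many levels of auxiliary points. In Section 3.2 we show that one proximal step uncovers only $O(\mu)$ levels, however accurately it is solved.

### 3.1 The instance

Given $N\ge1$ and $S\ge1$, set

$$\nu=\lceil6\mu\rceil+2,\qquad \ell=2N\nu,\qquad h=10\ell+4\lceil S\rceil,\qquad W=h+\ell/2,$$

$$\Lambda=W^4,\qquad \varepsilon=W^{-3},\qquad Q=2\Lambda^\ell.$$

We construct bipartite multigraphs $H_0\subset H_1\subset\dots\subset H_\ell$, whose vertices we call *cells*. The graph $H_0$ is the simple complete bipartite graph between a set $A$ of $h$ row cells and a set $A'$ of $h$ column cells.

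To obtain $H_t$, add a cell $x_t$, on the row side if $t$ is odd and on the column side if $t$ is even. Join $x_t$ to each cell $z$ on the opposite side by

$$\Lambda^t-\deg_{H_{t-1}}(z)$$

parallel edges.

By induction, all degrees in $H_{t-1}$ are at most $W\Lambda^{t-1}=\varepsilon\Lambda^t$. The new multiplicities therefore lie in $[(1-\varepsilon)\Lambda^t,\Lambda^t]$. Moreover, for $t\ge2$ and every cell $z$ of $H_{t-1}$,

$$\deg_{H_t}(z)=\begin{cases}\Lambda^t,&z\text{ is on the side opposite to }x_t,\\ \Lambda^{t-1},&z\text{ is on the side of }x_t.\end{cases}\tag{3.1}$$

Each side of $H_\ell$ has $W$ cells. Let $d(z,y)\in[1,Q/2]$ be the multiplicity between cells $z$ and $y$ on opposite sides.

Replace each cell $z$ by $Q$ points $(z,\xi)$, $\xi\in\mathbb Z_Q$. This gives $n=m=WQ$ rows and columns. Define

$$C_{(z,\xi),(y,\eta)}=\begin{cases}0,&(\xi+\eta)\bmod Q<d(z,y),\\ \lambda,&\text{otherwise},\end{cases}\qquad a=b=n\mathbf 1,\qquad M:=|a|=n^2.$$

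Each point of $z$ has exactly $d_c(z,y)$ partners of cost $c$ in $y$, where $d_0=d$ and $d_\lambda=Q-d$. For a set $E$ of cells, write $d_c(z,E)=\sum_{y\in E}d_c(z,y)$.

Let $\pi_t$ be the partition of the cells whose blocks are the two sides of $H_t$ and the singletons $\{x_r\}$, $r>t$. The partition becomes finer as $t$ decreases.

**Lemma 3.1.** *Let $2\le t\le\ell$ and $c\in\{0,\lambda\}$. Let $E$ be a block of $\pi_t$, and let $z,z'$ be cells on the side opposite to $E$.*

1. *If $z,z'$ lie in one block of $\pi_t$, then $d_c(z,E)\le W^5d_c(z',E)$.*
2. *If $z,z'$ lie in one block of $\pi_{t-1}$, then $d_c(z,E)=d_c(z',E)$ and*
$$\sum_{y\in E}\big(d_c(z,y)-d_c(z',y)\big)_+\le\varepsilon\,d_c(z,E).$$

*Proof.* We may assume $z\ne z'$. Consider first $c=0$.

For part 1, both cells belong to $H_t$. If $E$ is a side of $H_t$, both counts are degrees in $H_t$ and lie in $[\Lambda^{t-1},W\Lambda^t]$. If $E=\{x_r\}$ with $r>t$, both lie in $[(1-\varepsilon)\Lambda^r,\Lambda^r]$.

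For part 2, both cells belong to $H_{t-1}$. If $E=\{x_r\}$ with $r>t$, then (3.1) shows that they have the same degree in $H_{r-1}$. They thus have the same multiplicity to $x_r$.

If $E$ is a side of $H_t$, choose $j\in\{t-1,t\}$ with $x_j\in E$. By (3.1), both cells have degree $\Lambda^j$ in $H_t$. Each has at least $(1-\varepsilon)\Lambda^j$ edges to $x_j$. Hence $\sum_{y\in E}\min\{d(z,y),d(z',y)\}\ge(1-\varepsilon)\Lambda^j$, which proves the claim.

For $c=\lambda$, part 1 follows from $Q/2\le d_\lambda\le Q$. Part 2 follows by exchanging $z,z'$ in the case $c=0$ and using $d_0\le d_\lambda$. ∎

### 3.2 Analysis of a run

By induction over sweeps and rounds, every vector in a run is constant on cells. Every matrix entry depends only on its two cells and its cost, so we may write it as $X(z,y,c)$.

For a positive vector $u$, let $\operatorname{osc}_t(u)$ be the largest value of $|\log u(z)-\log u(z')|$ over cells in a common block of $\pi_t$. For a positive matrix, let $\operatorname{osc}_t(X)$ be the largest value of

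$$|\log X(z,y,c)-\log X(z',y',c)|,$$

where $z,z'$ share a block of $\pi_t$ and so do $y,y'$. In both cases $\operatorname{osc}_{t-1}\le\operatorname{osc}_t$.

Put $\omega(p)=\log(1+\varepsilon(e^p-1))$. The second inequality below is an estimate of Dobrushin type.

**Lemma 3.2.** *For $2\le t\le\ell$, the update $u=(a/(Gv))^\kappa$ satisfies*

$$\operatorname{osc}_t(u)\le\kappa\big(5\log W+\operatorname{osc}_t(G)+\operatorname{osc}_t(v)\big),\tag{3.2}$$

$$\operatorname{osc}_{t-1}(u)\le\operatorname{osc}_{t-1}(G)+\omega\big(\operatorname{osc}_t(G)+\operatorname{osc}_t(v)\big).\tag{3.3}$$

*The same inequalities hold for the update of $v$, with $u$ and $v$ exchanged.*

*Proof.* Write $p=\operatorname{osc}_t(G)+\operatorname{osc}_t(v)$ and

$$(Gv)(z)=\sum_{E\in\pi_t}\sum_c\sum_{y\in E}d_c(z,y)\,G(z,y,c)\,v(y),$$

where $E$ ranges over the column blocks.

Suppose that $z,z'$ share a block of $\pi_t$. For fixed $E$ and $c$, the values of $Gv$ in the inner sums for $z$ and $z'$ are all within a factor $e^p$ of one another. Part 1 of Lemma 3.1 gives $(Gv)(z)\le W^5e^p(Gv)(z')$. Since $a$ is constant, (3.2) follows.

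Now suppose that $z,z'$ share a block of $\pi_{t-1}$. Replacing $G(z,y,c)$ by $G(z',y,c)$ costs a factor at most $e^{\operatorname{osc}_{t-1}(G)}$. Fix $E,c$ and put $\phi(y)=G(z',y,c)v(y)$. Part 2 of Lemma 3.1 gives

$$\sum_{y\in E}\big(d_c(z,y)-d_c(z',y)\big)\phi(y)\le\varepsilon\,d_c(z',E)\,\big(\max_E\phi-\min_E\phi\big)\le\varepsilon(e^p-1)\sum_{y\in E}d_c(z',y)\phi(y).$$

Summing over $E,c$ and using $\kappa\le1$ proves (3.3). ∎

The function $\omega$ reduces a large oscillation by an additive amount of order $\log W$, and a small one by a factor of order $W^{-3}$. The first effect limits the progress of an exact proximal step. The second outweighs the amplification by $S$ between steps.

**Lemma 3.3.** *Put $t_k=\ell-k\nu$. In any $N$-round run with constant $S$, every scaling vector $q$ available after $k\le N$ rounds satisfies*

$$\operatorname{osc}_{t_k-j}(q)\le W^{-j-1}\qquad(0\le j<t_k).\tag{3.4}$$

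*Proof.* For $k=0$ the only vector is $v^0=\mathbf 1$. Assume (3.4) for some $k<N$. Since $W\ge4S$, the matrix $G=K\odot Y^k$ satisfies

$$\operatorname{osc}_{t_k-j}(G)\le g_j:=\tfrac14W^{-j}.$$

The starting vector $v^k$ satisfies the same bound.

Let $p_j$ be the supremum of $\operatorname{osc}_{t_k-j}$ over all inner iterates of this round, including $v^k$. We have $\kappa/(1-\kappa)=\mu$. Hence (3.2) and induction over the sweeps give

$$p_0\le\mu(5\log W+\tfrac14)\le6\mu\log W.$$

Inequality (3.3) gives

$$p_{j+1}\le g_{j+1}+\omega(g_j+p_j).\tag{3.5}$$

*Large oscillations.* If $p_j+\frac14>2\log W$, use $1+\varepsilon e^p\le2W^{-2}e^p$ at $p=p_j+\frac14$. This yields

$$p_{j+1}\le p_j+\tfrac12+\log2-2\log W\le p_j-\log W.$$

If $p_j+\frac14\le2\log W$, then (3.5) yields $p_{j+1}\le\frac1{4W}+\frac1W\le\frac12$. The second case must occur for some $j\le\lceil6\mu\rceil$. Since $p_j$ is nonincreasing, $p_{\nu-1}\le\frac12$.

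*Small oscillations.* For $p\le1$ we have $\omega(p)\le2\varepsilon p$. If $p_{\nu-1+i}\le\frac12W^{-i}$, then

$$p_{\nu+i}\le\tfrac14W^{-i-1}+\tfrac32W^{-i-3}\le\tfrac12W^{-i-1}.$$

By induction this holds for all admissible $i\ge0$.

Thus all inner iterates satisfy (3.4) with $k+1$ in place of $k$, and so do their limits. The older vectors already satisfy a stronger bound. ∎

**Theorem 3.4.** *Let $0<\beta\le\lambda$, $N\ge1$ and $S\ge1$. The instance of Section 3.1 has costs in $\{0,\lambda\}$, equal uniform marginals of mass $M$, and*

$$f^*=0,\qquad f(P^0)\le\lambda M,\qquad \frac DM\le\log n\le90\,\mu N\log(200\mu NS)$$

*for every minimizer. The output $P$ of every $N$-round run with constant $S$ satisfies*

$$f(P)-f^*\ \ge\ \frac{\lambda M}{3}\ \ge\ \frac{\beta D}{270\,N\log(200\mu NS)}.$$

*Proof.* Couple $A$ with $A'$, and $x_{2j-1}$ with $x_{2j}$, uniformly on their zero-cost entries. This plan has marginals $a,b$ and cost zero, so $f^*=0$.

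Every minimizer therefore has marginals $a,b$, and its entries are at most $n$. Hence $D=\sum P^*_{ij}\log P^*_{ij}\le M\log n$. The plan $P^0$ also has marginals $a,b$, so $f(P^0)\le\lambda M$. The bound on $\log n$ follows from $\ell\le18\mu N$, $W\le200\mu NS$ and $n\le W^{5\ell}$.

We have $t_N=N\nu\ge2$. Lemma 3.3 and the Lipschitz condition give $\operatorname{osc}_1(P)\le\frac14$. The nonsingleton blocks of $\pi_1$ are $A\cup\{x_1\}$ and $A'$. All zero-cost entries of $P$ between these two blocks are thus within a factor $e^{1/4}$ of one another.

Each column in $A'$ has $h$ such entries in $A$, and $\Lambda-h\ge2h$ in $x_1$. Write $r(\cdot)$ and $c(\cdot)$ for the row and column masses of $P$. Then the mass of $P$ on the zero-cost entries of $A\times A'$ is at most $r(x_1)$. With $X=\{x_2,x_4,\dots,x_\ell\}$, we obtain

$$r(A)\le\langle C,P\rangle/\lambda+r(x_1)+c(X).\tag{3.6}$$

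Apply Fenchel's inequality

$$\mathrm{KL}(\rho(P)\mid\alpha)\ge\langle w,\rho(P)\rangle-\langle\alpha,e^w-1\rangle$$

with $w=-1$ on $A$, $w=1$ on $x_1$ and $X$, and $w=0$ elsewhere. Each cell has $\alpha$-mass $M/W$, so (3.6) gives

$$\frac{f(P)}\lambda\ge\frac MW\Big((1-e^{-1})h-(e-1)(1+\ell/2)\Big)\ge\frac M3.$$

The last step uses $1+\ell/2\le h/10$ and $W\le1.05h$. The second inequality of the theorem follows from the bound on $D/M$. ∎

**Corollary 3.5.** *Fix $0<\beta\le\lambda$, $\sigma>0$ and $\gamma>1$. Run (1.3) with any inner stopping rule and any adaptive parameters such that $\theta_k\in[0,1]$ and $|s_k|$ is bounded by a fixed polynomial in $N$. There is no constant $c$ for which*

$$f(P^N)-f^*\le cN^{-\gamma}\big(f(P^0)-f^*+\sigma D\big)$$

*holds for all $N$ and all UOT instances.*

*Proof.* Apply Lemma 2.2 and Theorem 3.4. The left side is at least $\lambda M/3$, while the right side is $O(MN^{1-\gamma}\log N)$. ∎

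## 4 A method with logarithmic acceleration

We now show that the logarithm in Theorem 3.4 cannot be removed. Throughout this section, $|a|=|b|$, $0\le C\le\lambda$ and $\beta\le\lambda$.

### 4.1 The algorithm

Before each proximal step we take an explicit step of relative length $s-1$, along a slowly changing estimate of the gradient. The estimate has the form $C+\lambda w^\oplus$, where $w$ is updated by projected dual ascent, as in primal-dual methods [14].

For $s$ of order $\log N$, overloads of a marginal up to a small power of $N$ are absorbed by the slow update of $w$. Larger overloads are controlled by the proximal step. Trading larger multiplicative steps for a logarithmic saving in rounds also appears in distributed matching [12].

Set

$$s=\tfrac1{30}\log N,\qquad B=e^{9s},\qquad T=e^{10s}=N^{1/3},\qquad H=\lfloor N/4\rfloor.$$

Let $\operatorname{clip}$ denote entrywise projection onto $[-2,2]$.

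**Algorithm 1.**

1. Set $w^0=\operatorname{clip}\log(\rho(P^0)/\alpha)$.
2. Perform four epochs. Each starts from $P^0=\mathbf 1\mathbf 1^T$ and computes, for $k=0,\dots,H-1$,
$$Y^k=P^k\odot\exp\Big(-\frac{s-1}{\beta}\big(C+\lambda(w^k)^\oplus\big)\Big),\qquad P^{k+1}=\mathrm{Prox}(Y^k),$$
$$w^{k+1}=\operatorname{clip}\Big(w^k+\frac1T\big(\min\{\rho(P^{k+1})/\alpha,B\}-e^{w^k}\big)\Big).$$
The average $\bar w=H^{-1}\sum_{k<H}w^k$ is the initial vector $w^0$ of the next epoch.
3. Let $\bar P=H^{-1}\sum_{k=1}^HP^k$ be the average of the last epoch, and let $\xi=\min\{1,4\alpha/\rho(\bar P)\}$. Return $\hat P_{ij}=\xi_i\xi_{n+j}\bar P_{ij}$.

Step 3 is the trimming part of the rounding procedure in [15].

### 4.2 Convergence analysis

Define

$$\|x\|^2=\sum_i\alpha_ix_i^2,\qquad \Phi(y)=\sum_i\min\{y_i^2/\alpha_i,\,|y_i|\}.$$

**Lemma 4.1 (one epoch).** *If $N$ exceeds an absolute constant, every epoch satisfies*

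$$\frac{\langle\Gamma,\bar P\rangle}{\lambda}+\Phi\big(\rho(\bar P)-\rho^*\big)+\|\bar w-w^*\|^2\lesssim\frac{D}{\mu sN}+N^{-2/3}\|w^0-w^*\|^2.$$

*Proof.* Write

$$x^k=w^k-w^*,\qquad \rho^{k+1}=\rho(P^{k+1}),\qquad J_k=\langle\log(\rho^{k+1}/\rho^*),\rho^{k+1}-\rho^*\rangle\ge0.$$

The optimality condition for $P^{k+1}$ is

$$\beta\log(P^k/P^{k+1})=s\Gamma+\lambda\big(\log(\rho^{k+1}/\rho^*)\big)^\oplus+(s-1)\lambda(x^k)^\oplus.$$

Pair it with $P^{k+1}-P^*$. By the three points identity,

$$\langle\log(P^k/P^{k+1}),P^{k+1}-P^*\rangle\le\mathrm{KL}(P^*\mid P^k)-\mathrm{KL}(P^*\mid P^{k+1}).$$

Sum over $k$ and divide by $(s-1)\lambda$. For $s\ge2$ this gives

$$\sum_{k<H}\Big(\frac{\langle\Gamma,P^{k+1}\rangle}\lambda+\frac{J_k}s+\langle x^k,\rho^{k+1}-\rho^*\rangle\Big)\le\frac{2D}{\mu s}.\tag{4.1}$$

Fix $x$ with $\|x\|_\infty\le1$. Put $\tilde\rho=\min\{\rho^{k+1},B\alpha\}$ and $\delta^k=\tilde\rho/\alpha-e^{w^k}$. Then

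$$\rho^{k+1}-\rho^*=(\rho^{k+1}-\tilde\rho)+\alpha\odot(e^{w^k}-e^{w^*})+\alpha\odot\delta^k.$$

We pair each of these three terms with $x^k-x$. Lemma 2.3 gives $\|x^k-x\|_\infty\le4$ and $\alpha/e\le\rho^*\le e\alpha$.

*First term.* On coordinates where $\rho^{k+1}>B\alpha$, we have $\log(\rho^{k+1}/\rho^*)\ge9s-1\ge8s$ and $\rho^{k+1}-\rho^*\ge\rho^{k+1}-\tilde\rho$. Thus

$$\langle x^k-x,\rho^{k+1}-\tilde\rho\rangle\ge-4|\rho^{k+1}-\tilde\rho|\ge-\frac{J_k}{2s}.\tag{4.2}$$

*Second term.* The derivative of the exponential on $[-2,2]$ lies in $[e^{-2},e^2]$. By Young's inequality, there are absolute constants $c_0,c_1>0$ with

$$\langle x^k-x,\alpha\odot(e^{w^k}-e^{w^*})\rangle\ge2c_0\|x^k\|^2-c_1\|x\|^2.\tag{4.3}$$

*Third term.* The entries of $w^*+x$ lie in $[-2,2]$, and clipping is nonexpansive. Therefore

$$\langle x^k-x,\alpha\odot\delta^k\rangle\ge\frac T2\big(\|x^{k+1}-x\|^2-\|x^k-x\|^2\big)-\frac{\|\delta^k\|^2}{2T}.\tag{4.4}$$

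Each entry of $\tilde\rho$ lies between the corresponding entries of $\rho^*$ and $\rho^{k+1}$. Also $\tilde\rho,\rho^*\le B\alpha$. Using $(p-q)\log(p/q)\ge(p-q)^2/\max\{p,q\}$, we get $\sum_i(\tilde\rho_i-\rho^*_i)^2/\alpha_i\le BJ_k$. For large $N$ it follows that

$$\frac{\|\delta^k\|^2}{2T}\le\frac BTJ_k+\frac{e^4}T\|x^k\|^2\le\frac{J_k}{2s}+c_0\|x^k\|^2.\tag{4.5}$$

Insert (4.2)–(4.5) into (4.1). The terms $J_k$ cancel, and the differences in (4.4) telescope. Use $\frac T2\|x^0-x\|^2\le T\|x^0\|^2+T\|x\|^2$, together with $T\le H$ and convexity of $\|\cdot\|^2$. With $c_2=c_1+1$, we obtain

$$\frac{\langle\Gamma,\bar P\rangle}\lambda+\langle x,\rho(\bar P)-\rho^*\rangle-c_2\|x\|^2+c_0\|\bar w-w^*\|^2\le\frac{2D}{\mu sH}+\frac TH\|x^0\|^2.$$

Finally, let $y=\rho(\bar P)-\rho^*$ and choose

$$x_i=\frac{\operatorname{sign}(y_i)\min\{|y_i|/\alpha_i,1\}}{2c_2}.$$

Then $\langle x,y\rangle-c_2\|x\|^2\ge\Phi(y)/(4c_2)$, and the lemma follows. ∎

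**Lemma 4.2 (trimming).** *The output satisfies*

$$f(\hat P)-f^*\lesssim\langle\Gamma,\bar P\rangle+\lambda\,\Phi\big(\rho(\bar P)-\rho^*\big).$$

*Proof.* Let $y=\rho(\bar P)-\rho^*$. Since $\rho^*\le e\alpha$, the mass removed in Step 3 is at most

$$\sum_i\big(\rho_i(\bar P)-4\alpha_i\big)_+\le\Phi(y).$$

Hence $\|\rho(\hat P)-\rho(\bar P)\|_1\le2\Phi(y)$.

Comparing $|y_i|$ with $|y_i'|$ in each coordinate shows that $\Phi(y+y')\le4\Phi(y)+2\|y'\|_1$. Thus $\Phi(\rho(\hat P)-\rho^*)\le8\Phi(y)$. Because $\rho(\hat P)\le4\alpha$ and $\alpha/e\le\rho^*\le e\alpha$,

$$\mathrm{KL}(\rho(\hat P)\mid\rho^*)\le\sum_i\frac{(\rho_i(\hat P)-\rho_i^*)^2}{\rho_i^*}\le4e\,\Phi\big(\rho(\hat P)-\rho^*\big).$$

Now apply (2.2), using $\Gamma\ge0$ and $\hat P\le\bar P$. ∎

**Theorem 4.3.** *Let $|a|=|b|$, $0\le C\le\lambda$, $\beta\le\lambda$ and $N\ge\max\{2,\lambda/\beta\}$. Use Algorithm 1 if $N$ exceeds an absolute constant $N_0$, and exact IBPUOT otherwise. This is a run of at most $N$ rounds with constant $N^3$. For every minimizer $P^*$, its output $P$ satisfies*

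$$f(P)-f^*\lesssim\frac{\beta D}{N\log N}.$$

*Proof.* For $N\le N_0$, use (1.2) and Lemma 2.2. Suppose that $N>N_0$.

In the first epoch, each entry of $\alpha\odot e^{w^0}$ lies between those of $\rho^*$ and $\rho(P^0)$. Since $\|w^0-w^*\|_\infty\le3$, the log-sum inequality gives

$$\|w^0-w^*\|^2\lesssim\mathrm{KL}(\rho^*\mid\alpha\odot e^{w^0})\le\mathrm{KL}(\rho^*\mid\rho(P^0))\le2D.$$

Apply Lemma 4.1 to the four epochs, and then Lemma 4.2. This yields

$$f(\hat P)-f^*\lesssim\frac{\beta D}{sN}+\lambda DN^{-8/3}.$$

Since $\lambda\le\beta N$, the second term is at most $\beta DN^{-5/3}$. This proves the rate.

It remains to check Definition 2.1. We have $\rho(P^{k+1})/\alpha=(u^{k+1},v^{k+1})^{-1/\mu}$, and $y\mapsto\min\{e^{-y/\mu},B\}$ is $(B/\mu)$-Lipschitz. The map $w\mapsto w-e^w/T$ is nonexpansive on $[-2,2]$, and $B\le T$. Hence each coordinate of each $w^k$ is an $(N/\mu)$-Lipschitz function of the history of its own row or column.

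Each round therefore adds at most $2sN+2$ to the Lipschitz constant of $\log P^k$. Averaging does not increase this constant, and trimming adds at most 2. The total is at most $N^3$. ∎

Combining the two bounds, with $S=N^3$ in Theorem 3.4, gives the optimal rate.

**Corollary 4.4.** *Let $\beta\le\lambda$ and $N\ge\max\{2,\lambda/\beta\}$. Consider instances of arbitrary size with $|a|=|b|$ and $0\le C\le\lambda$. Among methods that make $N$-round runs with constant $N^3$, the smallest worst-case value of $(f(P)-f^*)/D$ is*

$$\Theta\Big(\frac{\beta}{N\log N}\Big),$$

*with absolute constants. The same order holds if $N^3$ is replaced by any fixed higher power of $N$.*

The constants in Algorithm 1 are chosen to keep the proof short, and $N_0$ is very large. We make no claim about its practical speed.

## 5 Examples for AIBPUOT with predetermined parameters

The parameters prescribed in [1], including those of the doubling rule, do not depend on the instance. For such schedules we can prove a stronger restriction when costs are unrestricted.

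In this section $\beta,\lambda>0$ are arbitrary and the proximal steps are exact. Fix $\theta_k\in[0,1)$ and $s_k\ge0$, which may depend on $N$. Define

$$s_*=1+\frac\beta{2\lambda},\qquad R_N=\sup_{a,b,C}\frac{f(P^N)-f^*}{f(P^0)-f^*+\beta D}.$$

The speed of a schedule is described by the following recursion. Start from $p_0=z_0=0$ and set

$$y_k=\begin{cases}\max\{p_k,z_k\},&\theta_k>0,\\ p_k,&\theta_k=0,\end{cases}\qquad p_{k+1}=y_k+1,\qquad z_{k+1}=z_k+s_k.$$

The sequence $y_k$ is increasing.

**Theorem 5.1.** *For every such schedule:*

1. *If $y_{k+1}-y_k>s_*$ for some $k\le N-2$, then $R_N=\infty$.*
2. *In all cases, $R_N\ge(1-o(1))/(s_*N)$ as $N\to\infty$, where the $o(1)$ term does not depend on the schedule.*

*Proof.* Take $m=n$, $a=b=(M/n)\mathbf 1$ and $C=\beta g(\mathbf 1\mathbf 1^T-I)$, with $g>0$. Then $P^*=(M/n)I$ and $f^*=0$.

By symmetry, each iterate is determined by its diagonal mass $d$ and its off-diagonal mass $q$. On such plans,

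$$f=\beta gq+2\lambda\,\mathrm{KL}(d+q\mid M).$$

The optimality condition shows that

$$\mathrm{Prox}(d,q)=(\zeta d,\ \zeta e^{-g}q),\qquad \zeta=\Big(\frac M{d+e^{-g}q}\Big)^{1/s_*}.\tag{5.1}$$

*Part 1.* Let $g\to\infty$, with

$$n=\lceil e^{(y_k+1)g}\rceil,\qquad M=n^2e^{(s_*-1)g}.$$

In this part, $\asymp$ and $O(\cdot)$ hide constants independent of $g$. We claim that, for $j\le k+1$, the diagonal masses of $P^j,Z^j,Y^j$ have the respective orders

$$ne^{p_jg},\qquad ne^{z_jg},\qquad ne^{y_jg},$$

and that all three off-diagonal masses have order $n^2$.

This holds for $j=0$. If it holds for some $j\le k$, then $y_j\le y_k$ gives $d+e^{-g}q\asymp n^2e^{-g}$ at the center $Y^j$. Hence $\zeta\asymp e^g$, and (1.3) proves the claim for $j+1$.

In particular, $Y^{k+1}$ has diagonal mass of order $Me^{\delta g}$, where $\delta=y_{k+1}-y_k-s_*>0$.

Suppose that a center $Y^j$ has $d/M$ exponentially large in $g$, and that the off-diagonal masses of $P^j,Z^j$ are $O(n^2)$. Then $\zeta\le1$, so the off-diagonal masses remain $O(n^2)$. By (5.1), the diagonal mass of $P^{j+1}$ has order $M(d/M)^{1-1/s_*}$. Since $Y^{j+1}\ge(1-\theta_{j+1})P^{j+1}$, the same hypothesis holds at the next step.

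As $k+1\le N-1$, we conclude that $f(P^N)\ge Me^{\delta'g}$ for some $\delta'>0$ and all large $g$. On the other hand,

$$D=M\log(M/n)-M+n^2=O(Mg),\qquad f(P^0)=O(Mg).$$

Thus $R_N=\infty$.

*Part 2.* By Part 1, we may assume that $y_{k+1}-y_k\le s_*$ for all $k\le N-2$. Then $p_N\le s_*N$.

By (5.1), the proximal step multiplies the ratio $d/q$ by $e^g$. The update of $Z^k$ multiplies its ratio by $e^{s_kg}$. The ratio of a mixture is at most the largest ratio of its components. By induction, $P^N$ therefore satisfies

$$d/q\le e^{p_Ng}/(n-1).$$

Choose $g=\mu/\sqrt N$, $n=1+\lceil Ne^{s_*Ng}\rceil$ and $M=n^2$. Then $q\ge(1-1/N)(d+q)$. Minimizing over the total mass gives

$$f(P^N)\ge2\lambda M\Big(1-e^{-\beta g(1-1/N)/(2\lambda)}\Big)=(1-o(1))\,\beta gM.$$

Finally, $f(P^0)\le\beta gM$ and $D=M\log n=(1+o(1))s_*NgM$. This proves Part 2. ∎

**Remark 5.1 (the doubling rule).** If $\theta_j>0$ for $j\le k+1$ and $s_j\ge1$ for $j\le k$, then $y_{k+1}-y_k=s_k$.

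The heuristic in [1] starts with $\tau=1$ and $\gamma>1$, so its exponents $s_k=\theta_k^{1-\gamma}$ exceed 1. Without doubling they tend to infinity. A doubling occurs only when an exponent exceeds 8, and it leaves that exponent above 4.

For $\beta\le\lambda$ we have $s_*\le3/2$. Some exponent therefore exceeds $s_*$ while all earlier ones are at least 1. Thus, with exact steps, the heuristic has $R_N=\infty$ for all sufficiently large $N$. This is a worst-case statement, compatible with the speedups observed in [1].

**Remark 5.2 (the constant $s_*$).** The limiting schedule $\theta_k=1$, $s_k=s_*$ attains the constant in Theorem 5.1. For this schedule,

$$Z^{k+1}=P^{k+1}\odot\exp\big(-\nabla f(P^{k+1})/(2\lambda)\big),$$

so proximal steps alternate with steps of the MM algorithm [16].

By the log-sum inequality, $f$ is $2\lambda$-smooth relative to the entropy. Consequently [17], both kinds of step $X\mapsto X^+$ satisfy

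$$\eta\,\big(f(X^+)-f(U)\big)\le\mathrm{KL}(U\mid X)-\mathrm{KL}(U\mid X^+)\qquad(U\ge0),$$

with $\eta=1/\beta$ and $\eta=1/(2\lambda)$, respectively. Taking $U=X$ shows that $f$ does not increase. Taking $U=P^*$ and summing gives, on every instance,

$$f(P^N)-f^*\le\frac{\beta D}{1+(N-1)s_*}.$$

## 6 Conclusion

For entrywise proximal methods with a polynomial Lipschitz constant, the optimal dimension-free rate for UOT is $\Theta(\beta D/(N\log N))$. This holds for equal masses, costs in $[0,\lambda]$, $\beta\le\lambda$ and $N\ge\max\{2,\lambda/\beta\}$. Exact subproblems and adaptive parameters do not give a rate $N^{-\gamma}$ with $\gamma>1$ in this class. For AIBPUOT with predetermined parameters, exact steps and unrestricted costs, the asymptotic worst-case gain is at most $1+\beta/(2\lambda)$.

The hard instances are exponentially large. Our results leave room for faster bounds that depend on the number of points in other ways, and for methods outside Definition 2.1.
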